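\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\wh}{\widetilde{h}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{On the Collapse and Recovery of Learning\\ under Noise Injection in Wide Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training on $\ell$ noisy copies of each input is known to act as a weighted ridge penalty when the number of features is proportional to the sample size. We determine what it does in models that are wide enough to fit the copies. For inner product kernels and very wide random feature models in dimension $p$, with $n=p^{\alpha}$ samples and $\ell=p^{\gamma}$ copies, we prove a precise asymptotic characterization of the predictor for $\alpha>1$ and $\gamma<\max(1,\alpha-1)$. For $\gamma<1$, the interpolating solution is subject to the classical penalty amplified by a factor of order $\ell$. For every $\gamma>0$, its squared test error is no better than that of the zero function. Its correlation with the teacher has two sharp transitions: for non-integer $\alpha$ with fractional part $\{\alpha\}$, it vanishes at $\gamma=(1-\{\alpha\})/2$ and reappears at $\gamma=2-\{\alpha\}/2$. In particular, with $p^{0.6}$ copies per input, even a noiseless linear teacher is not learned for any $\alpha>1$. No Gaussian equivalence conjecture is used.
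\end{abstract}

\section{Introduction}
Perturbing the training inputs is one of the oldest ways to regularize a network. Bishop \cite{bishop} identified weak input noise with a Tikhonov penalty. Dhifallah and Lu \cite{DL} obtained a precise high-dimensional version for random features, conditional on a Gaussian equivalence conjecture: as the number $\ell$ of noisy copies grows, training converges to a weighted ridge problem whose penalty is set by the noise level. The width in \cite{DL} is proportional to the sample size, so a model that receives many copies cannot fit them. We study models that can. For these, the strength of the regularization is set by the number of copies, and increasing that number first destroys learning and then restores it.

The data are independent pairs $(a_i,y_i)$, $i\le n$, with $a_i$ uniform on the unit sphere $\mathbb S\subset\R^p$. The teacher $f^\star(a)=\E[y\mid a]$ is arbitrary; one example is the teacher--student model $y=\varphi(\sqrt p\,\xi^\top a)$. The student is a random feature model \cite{RR},
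\begin{equation}\label{rf}
f(x)=k^{-1/2}\sum_{m=1}^k w_m\,\sigma(F_m^\top x+F_{m,0}),\qquad F_m\sim\mathcal N(0,I_p),\quad F_{m,0}\sim\mathcal N(0,\varsigma^2),
\end{equation}
with norm $\|f\|_{\mathcal F}=\|w\|$. For $k=\infty$ this is the reproducing kernel Hilbert space of
\[
h(x^\top x')=\E\big[\sigma(F_1^\top x+F_{1,0})\,\sigma(F_1^\top x'+F_{1,0})\big],\qquad h(t)=\sum_{r\ge0}h_rt^r .
\]

\subsection{Learning Formulation}
Each input receives $\ell$ independent Gaussian perturbations of fixed level $\Delta>0$. The copies are normalized, so that training and test points lie on the same sphere:
\[
x_{ij}=\frac{a_i+\Delta z_{ij}}{\|a_i+\Delta z_{ij}\|},\qquad z_{ij}\sim\mathcal N(0,I_p/p),\qquad \rho=(1+\Delta^2)^{-1/2}.
\]
We analyze the estimator
\begin{equation}\label{form}
\hf=\argmin_f\ \frac1\ell\sum_{i=1}^n\sum_{j=1}^\ell\big(y_i-f(x_{ij})\big)^2+\lambda\|f\|_{\mathcal F}^2 ,
\end{equation}
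where $\lambda=0$ means the minimum norm interpolant. Our $\lambda$ is $n/k$ times the ridge parameter of \cite{DL}, so widening their formulation with all else fixed leads to $\lambda=0$. The results depend on the \emph{effective number of injections}
\[
L=\frac{\ell}{1+\ell\lambda},\qquad\text{and on}\qquad L_r=\min(L,p^r).
\]

\subsection{Performance Measure}
Let $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$ refer to the uniform probability measure on $\mathbb S$, and let $\hf^\circ$ be $\hf$ minus its mean. We use the test error on a clean pair $(a,y)$ and the correlation with the teacher,
\[
\mathcal E_{\rm test}=\E_{a,y}\big[(y-\hf(a))^2\big],\qquad
\mathcal C=\frac{\langle\hf^\circ,f^\star\rangle_2}{\|\hf^\circ\|_2\,\|f^\star\|_2}.
\]
For centered labels, the best affine function of $\hf$ has test error $\E y^2-\mathcal C^2\|f^\star\|_2^2$. Thus $\mathcal C\to0$ is a failure that no rescaling of the output can repair.

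\subsection{Contributions}
Write $n=p^{\alpha+o(1)}$ and $L=p^{\gamma+o(1)}$.
\begin{itemize}
\item[(C.1)] Theorem \ref{thm1} splits $\hf^\circ$ into a deterministic signal and a random interference term, both computed from a fixed point equation that involves the copies of a single input. The theorem includes the critical scalings $nL\asymp p^r$. It remains accurate on the scale of $\hf^\circ$ when that scale is a negative power of $p$.

\item[(C.2)] Theorem \ref{thm2} identifies the regularization for $\gamma<1$. It is the penalty of \cite{bishop,DL} multiplied by an explicit factor $1+\omega\asymp L$.

\item[(C.3)] Theorem \ref{thm3} shows that $\hf$ is no better than the zero function in squared error whenever $\gamma>0$. For $\alpha\notin\Z$ and a teacher with a linear component, it gives three phases:
\begin{center}
\begin{tabular}{c|l}
number of injections & limit of $\hf^\circ$ after rescaling\\ \hline
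$0<\gamma<(1-\{\alpha\})/2$ & a filtered version of the teacher\\
$(1-\{\alpha\})/2<\gamma<2-\{\alpha\}/2$ & uncorrelated with the teacher\\
$\gamma>2-\{\alpha\}/2$ & the linear part of the teacher
\end{tabular}
\end{center}
The middle window always contains $(1/2,3/2)$, so no polynomial increase of the sample size closes it.
\end{itemize}
The collapse of the squared error is proved for all $\gamma>0$. The other statements are proved for $\gamma<\max(1,\alpha-1)$, a range that contains both transitions for every non-integer $\alpha>3$. We do not determine $\mathcal C$ outside this range.

\subsection{Related Work}
The closest work is \cite{DL}, where $n$, $p$ and $k$ are proportional and $\ell\to\infty$ after $p\to\infty$. Augmentation in linear models is analyzed in \cite{lin}. The papers \cite{huang,mallory} prove universality under the dependence created by augmentation, and \cite{huang} shows that it can move the double descent peak and fail to regularize. The work \cite{morisset} gives the test error of random features under general augmentations when $k=O(n)$. Noisy copies also appear in diffusion models, where their role in memorization has been studied through random features \cite{george} and kernel Gram matrices \cite{urfin}. We are not aware of an earlier characterization of \eqref{form} with $\ell$ polynomial in $p$, or of an earlier prediction of the transitions in (C.3).

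Without augmentation, the high-degree part of an inner product kernel acts as a self-induced ridge \cite{LR,GMMM}, and the interpolant learns the components of degree below $\alpha$ \cite{GMMM}. Critical scalings are treated in \cite{xiao,MS}. These results need independent samples. Here the high-degree part is instead a block matrix, with blocks of polynomial size and eigenvalues on several scales. We borrow the splitting by degree and the use of hypercontractivity from these papers, the leave-one-out and martingale approach from \cite{CM,MS}, and the use of a multiplicative metric for fixed point stability from \cite{LC}. The new ingredients are the single-cloud estimates of Lemmas \ref{lem:cloud} and \ref{lem:pos}, and a leave-one-cloud-out analysis that resolves each degree on its own scale.

\subsection{Organization}
Section \ref{sec:int} explains the mechanism. Sections \ref{sec:ass} and \ref{sec:res} state the assumptions and results, and Section \ref{sec:ex} specializes them. Section \ref{sec:pf} contains the proofs and Section \ref{sec:con} concludes. The appendix in Section \ref{sec:app} proves the single-cloud estimates.

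\section{Collapse and Recovery: An Intuitive Explanation}\label{sec:int}
This section is heuristic and is not used in the proofs. Call the copies of one input a \emph{cloud}. The model can fit the label on an entire cloud with a narrow bump, at a cost of order one in squared norm. It could instead use the degree $r$ part of the teacher. That function varies inside each cloud, whereas the label does not. Cancelling the variation costs one unit per copy, until the $p^r$ available directions are exhausted. Hence only a fraction $1/\min(L,p^r)$ of the degree $r$ part is learned.

At a test point, the tails of the $n$ bumps add up to an interference term. Its variance is $\eta/L$, where $\eta\in[p^{-1/2},1]$ measures how close $nL$ is to an integer power of $p$. The signal power $1/L^2$ soon falls below this level. At $L=p$, however, the linear signal stops shrinking while the interference continues to decay, and so the signal eventually reemerges.

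\section{Technical Assumptions}\label{sec:ass}
\begin{assumption}[Labels]\label{a1}
The law of $y$ given $a$ may depend on $p$. We have $\E y=0$, $\inf_p\E y^2>0$, and $\sup_p\E|y|^q<\infty$ for every $q$. The data, perturbations and features are independent.
\end{assumption}

\begin{assumption}[Wide Model]\label{a2}
The function $h$ is fixed, $h_r>0$ for all $r\ge0$, and $h(1)<\infty$. Either $k=\infty$, in which case any such $h$ is allowed, or the model is \eqref{rf} with $k\ge(n\ell p)^4$ and features having a finite fourth moment.
\end{assumption}
For \eqref{rf}, $h$ is a power series in $(t+\varsigma^2)/(1+\varsigma^2)$ whose coefficients are squared Hermite coefficients. So all $h_r$ are positive if $\varsigma>0$ and $\sigma$ is not a polynomial. This covers the ReLU, sign and tanh activations.

\begin{assumption}[Polynomial Scaling]\label{a3}
As $p\to\infty$, we have $n=p^{\alpha+o(1)}$ and $L=p^{\gamma+o(1)}$. Moreover $n\ge p/C_0$, $\ell\le p^{C_0}$ and $0\le\lambda\le C_0$ for a constant $C_0$.
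\end{assumption}

\begin{assumption}[Range of Exponents]\label{a4}
Either $\alpha>1$ and $\gamma<\max(1,\alpha-1)$, or $\alpha=1$ and $\gamma<1/2$.
\end{assumption}

\section{Precise Analysis of Noise Injection in Wide Models}\label{sec:res}
\subsection{Asymptotic Characterization}
Let $\cH_r$ be the space of spherical harmonics of degree $r$, with dimension $N_r\sim p^r/r!$ and projection $\Pi_r$. The kernel of $\Pi_r$ is $N_rQ_r(x^\top x')$, where $Q_r$ is the Gegenbauer polynomial with $Q_r(1)=1$. Put $f^\star_r=\Pi_rf^\star$. Fix an integer $M$ such that $M\ge4\log_p(n\ell)+4$ for all large $p$, and write
\[
h_{\le M}(t)=\sum_{r\le M}h_rt^r=\sum_{r\le M}\wh_rQ_r(t),\qquad h_{>M}=h-h_{\le M}.
\]
Then $\wh_r=h_r+O(1/p)$.

Consider one pair $(a,y)$ and its cloud. Write $x_j=t_ja+\tau_ju_j$, where $t_j=a^\top x_j$, $\tau_j=(1-t_j^2)^{1/2}$ and $u_j\perp a$. The $t_j$ are independent, and the $u_j$ are independent uniform unit vectors in $a^\perp$, independent of the $t_j$. With $\delta=p^{-1/2}\log p$, call the cloud \emph{regular} if $|t_j-\rho|\le\delta$ and $|u_j^\top u_{j'}|\le\delta$ for all $j$ and all $j'\neq j$. By Gaussian concentration, this fails with probability smaller than any power of $p$. Expectations over clouds are conditional on regularity.

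Let $\Gamma=(x_j^\top x_{j'})_{j,j'\le\ell}$. The pair $(\Gamma,t)$ is independent of $(a,y)$. Square brackets denote entrywise application of a function. For $g\in(0,1]^{M+1}$ define
\[
\bQ_r=Q_r[\Gamma],\quad W=h_{>M}[\Gamma]+\ell\lambda I,\quad D=W+\sum_{r\le M}g_r\wh_r\bQ_r,\quad \kappa_r=\E\tr(D^{-1}\bQ_r).
\]
From now on $g$ is the solution, unique by Lemma \ref{lem:fp}, of
\begin{equation}\label{fp}
g_r=\Phi_r(g):=\big(1+n\wh_r\kappa_r/N_r\big)^{-1},\qquad 0\le r\le M.
\end{equation}
With $m=D^{-1}\one$, the \emph{signal} is
\begin{equation}\label{sig}
\bar f=\sum_{r=1}^M\theta_rf_r^\star,\qquad
\theta_r=(1-g_r)\frac{\beta_r}{\kappa_r}=\frac{ng_r\wh_r\beta_r}{N_r},\qquad
\beta_r=\E\sum_jm_jQ_r(t_j).
\end{equation}
With $\varrho=(y-\bar f(x_j))_{j\le\ell}$, the \emph{interference level} is $v=\sum_{r=1}^Mv_r$, where
\[
v_r=\frac{ng_r^2\wh_r^2R_r}{N_r(1-\Upsilon_r)},\qquad
R_r=\E\big[\varrho^\top D^{-1}\bQ_rD^{-1}\varrho\big],\qquad
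\Upsilon_r=\frac{ng_r^2\wh_r^2}{N_r}\,\E\tr\big[(D^{-1}\bQ_r)^2\big].
\]
Finally, set
\[
\eta=p^{-\dist(\log_p(nL),\,\Z)},\qquad \cS=L_1^{-2}+\eta/L .
\]

\begin{theorem}[Signal and Interference]\label{thm1}
Under Assumptions \ref{a1}--\ref{a4}, for every deterministic sequence of functions $\phi$ with $\|\phi\|_2\le1$,
\[
\|\hf^\circ-\bar f\|_2^2=v+o_P(\cS),\qquad \langle\hf^\circ-\bar f,\phi\rangle_2=o_P(\sqrt{\cS}).
\]
Moreover,
\[
\mathcal E_{\rm test}=\E y^2-\sum_{r=1}^M(2\theta_r-\theta_r^2)\|f_r^\star\|_2^2+v+o_P(1).
\]
\end{theorem}
If $\|f_1^\star\|_2$ is bounded below, the proofs give $\|\bar f\|_2^2+v\asymp\cS$. The errors in the first display are then relative errors, and the theorem determines $\mathcal C$ up to $o_P(1)$.

\subsection{Regularization Effects}
Let $T_\rho=\sum_r\rho^r\Pi_r$. To leading order, $T_\rho f(a)$ is the mean of $f$ over the copies of $a$, and $\|f\|_2^2-\|T_\rho f\|_2^2$ is its average variance over them. This variance is the penalty in \cite{DL}, and it reduces to that of \cite{bishop} for small $\Delta$.

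\begin{theorem}[Amplified Penalty]\label{thm2}
Suppose that Assumptions \ref{a1}--\ref{a4} hold, $\gamma<1$ and $\alpha+\gamma\notin\Z$. Define
\[
s=\lfloor\alpha+\gamma\rfloor,\qquad A=h_{>s}(\rho^2),\qquad
\omega=\frac{(\ell-1)A}{h_{>s}(1)-A+\ell\lambda},
\]
\begin{equation}\label{pen}
f_\omega=\argmin_{\deg f\le s}\ \Big\{\|f^\star-T_\rho f\|_2^2+(1+\omega)\big(\|f\|_2^2-\|T_\rho f\|_2^2\big)\Big\}
=\sum_{r=1}^s\frac{\rho^rf_r^\star}{1+\omega(1-\rho^{2r})}.
\end{equation}
Then $\|\bar f-f_\omega\|_2=o(1/L)$ and $v\to0$. If $L\to\infty$, then
\begin{equation}\label{vexp}
v\sim\E y^2\left[\frac{p^s}{s!\,n\,\omega^2}\,\frac{\rho^{2s}}{(1-\rho^{2s})^2}
+\frac{(s+1)!\,n}{p^{s+1}}\,\frac{h_{s+1}^2\rho^{2s+2}}{A^2}\right].
\end{equation}
\end{theorem}
The population version of the noisy loss corresponds to $\omega=0$. The wide model behaves as if the penalty were $1+\omega\asymp L$ times larger.

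\subsection{Collapse and Recovery}
\begin{theorem}[Three Phases]\label{thm3}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and $\gamma>0$.
\begin{itemize}
\item[\bf(a)] We have $\|\hf^\circ\|_2=o_P(1)$, and hence $\mathcal E_{\rm test}\ge\E y^2-o_P(1)$.
\end{itemize}
Suppose also that Assumption \ref{a4} holds. Then $\theta_1\asymp1/L_1$, $|\theta_r|=O(1/L_r)$ and $v\asymp\eta/L$. Let
\[
\chi=\dist(\alpha+\gamma,\Z)-\min(\gamma,2-\gamma).
\]
\begin{itemize}
\item[\bf(b)] If $\chi>0$ and $\gamma<1$, then $\big\|\omega\hf^\circ-\sum_{r=1}^{\lfloor\alpha\rfloor}\rho^r(1-\rho^{2r})^{-1}f_r^\star\big\|_2=o_P(1)$.
\item[\bf(c)] If $\chi<0$, then $\langle\hf^\circ,\phi\rangle_2/\|\hf^\circ\|_2=o_P(1)$ for every deterministic $\phi$ with $\|\phi\|_2\le1$. In particular, $\mathcal C=o_P(1)$ for every nonzero teacher.
\item[\bf(d)] If $\chi>0$ and $\gamma>1$, then $\|\hf^\circ/\theta_1-f_1^\star\|_2=o_P(1)$.
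\end{itemize}
For every $\alpha$, we have $\chi<0$ when $1/2<\gamma<3/2$. For $\alpha\notin\Z$, we have $\chi<0$ if and only if
\begin{equation}\label{window}
\frac{1-\{\alpha\}}2<\gamma<2-\frac{\{\alpha\}}2 ,
\end{equation}
and $\chi>0$ outside the closure of this interval.
\end{theorem}
The three theorems are proved in Section \ref{sec:pf}.

\section{Special Cases}\label{sec:ex}
In this section $\lambda=0$, so $L=\ell$.

\subsection{Linear Regression}
Let $y=\sqrt p\,\xi^\top a$ with $\|\xi\|=1$. Without noise injection, the kernel interpolant is consistent for every non-integer $\alpha>1$ \cite{GMMM}. With $\ell=p^{0.6}$, Theorem \ref{thm3} gives $\mathcal C\to0$ for every $\alpha>1$. For $n=p^{3.5}$, the limit of $\mathcal C$ is $1$ for $0<\gamma<1/4$, then $0$ for $1/4<\gamma<7/4$, and again $1$ for $7/4<\gamma<5/2$.

\subsection{Small Noise}
Fix $\ell\ge2$ and $\alpha\notin\Z$, and suppose $h'(1)<\infty$. If $\Delta\downarrow0$ after $p\to\infty$, the coefficient of $f_r^\star$ in \eqref{pen} tends to
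\[
\big(1+(\ell-1)\,r\,h_{>s}(1)/h_{>s}'(1)\big)^{-1}<1 .
\]
So two copies with arbitrarily weak noise already produce a bias of order one, although the Tikhonov penalty of \cite{bishop} is of order $\Delta^2$.

\subsection{Binary Classification}
\begin{corollary}[Classification Error]\label{cor}
Let $y=\mathrm{sign}(\xi^\top a)$, flipped independently with fixed probability $\vartheta<1/2$. Suppose that Assumptions \ref{a2}--\ref{a4} hold and $\gamma>0$. The misclassification rate of $\mathrm{sign}(\hf^\circ)$ converges in probability to the Bayes rate $\vartheta$ in case (d) of Theorem \ref{thm3}, and in case (b) if $\alpha<3$. It converges to $1/2$ in case (c) if $\alpha+\gamma\notin\Z$.
\end{corollary}
For example, at $n=p^{2.8}$ the classifier passes from optimal to random guessing at $\gamma=0.1$, and back to optimal at $\gamma=1.6$.

\section{Technical Details: Analysis of the Wide Formulation}\label{sec:pf}
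Throughout, $p$ is large and $c,C$ are positive constants independent of $p$. We write $X\prec x$, or $X=O_\prec(x)$, if $(\E|X|^q)^{1/q}\le C_{q,\upsilon}\,p^{\upsilon}x$ for all $q\ge1$ and $\upsilon>0$. By H\"older's inequality such bounds can be multiplied. We use the classical expansion
\begin{equation}\label{geg}
t^r=\sum_{r'\le r}c_{rr'}Q_{r'}(t),\qquad c_{rr'}\ge0,\quad\sum_{r'}c_{rr'}=1,
\end{equation}
where $c_{rr}=1-O(1/p)$ for fixed $r$. In particular, $Q_r(t)-t^r$ has coefficients $O(1/p)$. Let $r_*$ be an integer nearest to $\log_p(nL)$. Then $1\le r_*\le M$ and $p^{r_*}\ge nL/\sqrt p\ge L$. Assumption \ref{a4} is not used before Section \ref{sec:loo}.

\subsection{Estimates for a Single Cloud}
Lemmas \ref{lem:cloud}, \ref{lem:few} and \ref{lem:pos} are proved in Section \ref{sec:app}.

\begin{lemma}[Geometry of a Cloud]\label{lem:cloud}
For every regular cloud and $r\le M$, with $\Gamma^{\circ r}$ the entrywise power,
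\[
W\succeq c\,(\ell/L)I,\qquad \Gamma^{\circ r}\preceq CW,\qquad \bQ_r\preceq CW,\qquad \tr(W^{-1}\bQ_r)\le CL_r .
\]
Moreover, $\E\tr(W^{-1}\bQ_r)\ge cL_r$.
\end{lemma}

\begin{lemma}[Fixed Point]\label{lem:fp}
The map $\log g\mapsto\log\Phi(g)$ is a contraction of $(-\infty,0]^{M+1}$ in the maximum norm, with constant $1-c$. At its fixed point, $\Upsilon_r\le1-c$, $\kappa_r\asymp L_r$, $|\theta_r|\le C/L_r$, and
\begin{equation}\label{betaR}
\beta_r^2\le\E[m^\top\bQ_rm]\le C .
\end{equation}
\end{lemma}
\begin{proof}
Lemma \ref{lem:cloud} gives $W\preceq D\preceq CW$ for all $g$, so $\kappa_r\asymp L_r$. Differentiation gives
\[
\frac{\partial\log\Phi_r}{\partial\log g_{r'}}=\frac{1-\Phi_r}{\kappa_r}\,g_{r'}\wh_{r'}\,\E\tr(D^{-1}\bQ_{r'}D^{-1}\bQ_r)\ge0 .
\]
Since $\sum_{r'}g_{r'}\wh_{r'}\bQ_{r'}=D-W\preceq(1-c)D$, each row sum is at most $1-c$. At the fixed point the diagonal entry is $\Upsilon_r$. Positive semidefiniteness of the kernel $Q_r$ on $\{a,x_1,\dots,x_\ell\}$ gives $(\sum_jm_jQ_r(t_j))^2\le m^\top\bQ_rm$. Also $m^\top\bQ_rm\le C\one^\top D^{-1}\one\le C$, because $\one\one^\top=\bQ_0\preceq CD$. This proves \eqref{betaR}, and \eqref{sig} then bounds $\theta_r$.
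\end{proof}

Set $g_r=1$ for $r>M$ and $\bar h(t)=\sum_{r\ge0}g_rh_rt^r$.

\begin{lemma}[Few Injections]\label{lem:few}
Let $\gamma<1$, $\bar A=\bar h(\rho^2)$ and $\bar B=\bar h(1)-\bar A+\ell\lambda$. For $1\le r\le M$,
\[
\beta_r\sim\frac{\ell\rho^r}{\bar B+\ell\bar A},\qquad
\kappa_r\sim\frac{\ell}{\bar B+\ell\bar A}\Big(1+(\ell-1)(1-\rho^{2r})\frac{\bar A}{\bar B}\Big).
\]
If $L\to\infty$, then $\E[m^\top\bQ_rm]\sim\beta_r^2$.
\end{lemma}

\begin{lemma}[Positivity]\label{lem:pos}
For every $\gamma\ge0$ and $r\le r_*$, we have $\beta_r\ge c$.
\end{lemma}

\subsection{Reduction to Independent Blocks}
We condition on all clouds being regular. This event has probability tending to one, and the samples remain independent. Equip $\cH=\bigoplus_{r\le M}\cH_r$ with the norm
\[
\|w\|^2=\sum_{r\le M}N_r\wh_r^{-1}\|\Pi_rw\|_2^2,
\]
for which the reproducing kernel is $h_{\le M}$. Let $V_i:\cH\to\R^\ell$ be evaluation on cloud $i$, so that $V_i\Pi_rV_i^*=\wh_rQ_r[\Gamma_i]$. Define
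\[
U_i=W_i^{-1/2}V_i,\qquad b_i=y_iW_i^{-1/2}\one,\qquad G=\Big(I+\sum_iU_i^*U_i\Big)^{-1},\qquad \hw=G\sum_iU_i^*b_i .
\]

\begin{lemma}[Truncation]\label{lem:red}
We have $\|\hf-\hw\|_2=O_P(p^{-2})$.
\end{lemma}
\begin{proof}
Let $N=n\ell$ and let $Y\in\R^N$ be the repeated labels. The function $\hf$ is a combination of the $N$ kernel sections with coefficients $(K+\ell\lambda I)^{-1}Y$, where $K$ is the Gram matrix. Likewise, $\hw$ is a combination of the sections of $h_{\le M}$ with coefficients $K_0^{-1}Y$, where $K_0=(V_iV_{i'}^*)_{i,i'}+\bigoplus_iW_i\succeq cI$.

Points of different clouds have inner products at most $\delta$ in absolute value, with probability tending to one. Also $|h_{>M}(t)|\le h(1)|t|^{M+1}$, and each value of the finite-width kernel has variance $O(1/k)$. Hence the entries of $K+\ell\lambda I-K_0$, and the $L^2$ distances between corresponding sections, are $O_P(\iota)$ in root mean square, where $\iota=\delta^{M+1}+k^{-1/2}$. Since $N\iota\to0$ and $\|Y\|=O_P(\sqrt N)$, the coefficient vectors have norm $O_P(\sqrt N)$ and differ by $O_P(N^{3/2}\iota)$. Thus $\|\hf-\hw\|_2=O_P(N^2\iota)=O_P(p^{-2})$.
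\end{proof}

The spaces $\cH_r$ are inequivalent irreducible representations of $SO(p)$. By Schur's lemma, a symmetric operator on $\cH$ that commutes with rotations is a combination of the $\Pi_r$. We use this whenever we average over a cloud. Put
\[
\bar G=\sum_rg_r\Pi_r,\qquad \bar S_i=I+U_i\bar GU_i^*=W_i^{-1/2}D_iW_i^{-1/2},\qquad \Sigma=\sum_r\mu_r\Pi_r,\qquad \mu_r=L_r/N_r,
\]
\begin{equation}\label{energy}
\|w\|_\Sigma^2=\langle w,\Sigma w\rangle=\sum_rL_r\wh_r^{-1}\|\Pi_rw\|_2^2 .
\end{equation}
Lemma \ref{lem:cloud} gives $\|U_i\|\le C$, $\|U_i\Pi_r\|_F^2\le CL_r$, $\|b_i\|\le C|y_i|$ and $\E U_i^*U_i\asymp\Sigma$. Furthermore,
\[
\bar\Sigma:=\E[U_1^*\bar S_1^{-1}U_1]=\sum_r\bar\mu_r\Pi_r,\qquad \bar\mu_r=\wh_r\kappa_r/N_r\asymp\mu_r .
\]
So \eqref{fp} reads $\bar G^{-1}=I+n\bar\Sigma$, and $n\Sigma\bar G\preceq CI$.

We have $\Pi_rU^*\bar S^{-1}b=y\wh_r\sum_jm_jQ_r(x_j^\top\cdot)$. Averaging over the rotations that fix $a$ replaces $Q_r(x_j^\top\cdot)$ by $Q_r(t_j)Q_r(a^\top\cdot)$, and $\E[yQ_r(a^\top\cdot)]=f_r^\star/N_r$. Together with Lemma \ref{lem:fp}, this yields
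\begin{equation}\label{fbar}
\bar f=n\bar G\,\E[U_1^*\bar S_1^{-1}b_1],\qquad \|\bar f\|_\Sigma^2\le C/L_1 .
\end{equation}

\subsection{A Priori Bounds}
Subscripts on $G$ and $\hw$ indicate removed clouds, and $\E_i$ integrates over sample $i$ alone. Let $S_i=I+U_iG_iU_i^*$ and $e_i=b_i-U_i\hw$. The normal equations and the Woodbury identity give
\begin{equation}\label{loo}
\hw=\sum_{i'}U_{i'}^*e_{i'}=\hw_i+G_iU_i^*e_i,\qquad e_i=S_i^{-1}(b_i-U_i\hw_i),\qquad G_i-G=G_iU_i^*S_i^{-1}U_iG_i .
\end{equation}

\begin{lemma}[Moment Bounds]\label{lem:ap}
For a linear map $X$ into $\cH$ that is independent of sample $i$, and $q\ge2$,
\begin{equation}\label{hyp}
\E_i\|U_iX\|_F^q\le C_q\|\Sigma^{1/2}X\|_F^q .
\end{equation}
For deterministic $X$,
\begin{equation}\label{ap1}
\|\Sigma^{1/2}G_iX\|\prec n^{-1/2}\|\bar G^{1/2}X\|,\qquad \|U_iG_iX\|_F\prec n^{-1/2}\|\bar G^{1/2}X\|_F,
\end{equation}
and the same holds if a second cloud is removed. Finally,
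\begin{equation}\label{ap2}
\|\hw\|_\Sigma+\|\hw_i\|_\Sigma+\|b_i-U_i\hw_i\|+\|e_i\|\prec1,\qquad\|\hw-\hw_i\|_\Sigma\prec n^{-1/2}.
\end{equation}
\end{lemma}
\begin{proof}
The group $SO(p)$ with the Hilbert--Schmidt metric satisfies a logarithmic Sobolev inequality with constant $O(1/p)$ \cite[Ch.~5]{meckes}. Polynomials of degree at most $M$ in the matrix entries form an invariant space of the Laplacian, on which its norm is $O(p)$. Gross's hypercontractivity theorem \cite{gross}, applied at time $C_q/p$, therefore bounds their $L^q$ norms by $C_q$ times their $L^2$ norms.

Now rotate cloud $i$ by an independent Haar matrix, which preserves its law. Each entry of $U_iX$ is such a polynomial. The Haar average of $\|U_iX\|_F^2$ is
\[
\sum_rN_r^{-1}\|U_i\Pi_r\|_F^2\,\|\Pi_rX\|_F^2\le C\|\Sigma^{1/2}X\|_F^2 .
\]
Minkowski's inequality gives \eqref{hyp}.

Let $T=(n\E U_1^*U_1+(\log p)^2I)^{-1/2}$. The matrices $TU_i^*U_iT$ are positive semidefinite with norm at most $C/\log^2p$, and their means sum to at most $I$. By the matrix Bernstein inequality \cite{tropp}, their sum is within $1/2$ of its mean, except with probability $2\dim(\cH)e^{-c\log^2p}$. On that event, $(\log p)^2G^{-1}\succeq T^{-2}/2\succeq c\bar G^{-1}$. Off it, $G\preceq I\preceq Cn\bar G$. Hence
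\[
\|\bar G^{-1/2}G\bar G^{-1/2}\|\prec1,
\]
and likewise with one or two clouds removed. With $n\Sigma\bar G\preceq CI$ and \eqref{hyp}, this proves \eqref{ap1}. Since $\|G^{-1/2}\hw\|^2\le\sum_i\|b_i\|^2\prec n$, it also proves $\|\hw\|_\Sigma\prec1$, and similarly for $\hw_i$. The rest follows from \eqref{loo}--\eqref{ap1} and $S_i\succeq I$.
\end{proof}

\subsection{Leave-One-Cloud-Out Analysis}\label{sec:loo}
Let $\eps=\sqrt{L/n}$. Assumption \ref{a4} gives $cn^{-1/2}\le\eps\le p^{-c}$. Below, $P$ is a deterministic orthogonal projection onto a subspace of $\cH_r$.

\begin{lemma}[Resolvent Seen by One Cloud]\label{lem:res}
We have $\|S_1-\bar S_1\|\prec\eps$ and $\|U_1P(G_1-\bar G)U_1^*\|\prec\eps\sqrt{g_r}$.
\end{lemma}
\begin{proof}
Condition on cloud $1$ and put $X=[\,U_1^*,\ g_r^{-1/2}PU_1^*\,]$. Then $\|\bar G^{1/2}X\|\le C$ and $\|\bar G^{1/2}X\|_F^2\le CL$. It suffices to prove $\|X^*(G_1-\bar G)X\|\prec\eps$.

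\emph{Concentration.} For $i\ge2$ let $Y_i=X^*(G_{1i}-G_1)X$. By \eqref{loo}, $0\preceq Y_i\preceq X^*G_{1i}U_i^*U_iG_{1i}X$. So \eqref{ap1} gives $\|Y_i\|\prec\eps^2$ and $\|\E_iY_i\|\prec1/n$. For each $\upsilon>0$,
\[
Y_i^2\preceq p^\upsilon\eps^2Y_i+\|Y_i\|^2\,1\{\|Y_i\|>p^\upsilon\eps^2\}\,I,
\]
and all moments of the last term are smaller than any power of $p$. Thus $\|\E_iY_i^2\|\prec\eps^2/n$.

Reveal the clouds in order, with filtration $(\mathcal F_i)$. The martingale differences of $X^*G_1X$ are $Z_i=\E[Y_i|\mathcal F_{i-1}]-\E[Y_i|\mathcal F_i]$. They satisfy $\|Z_i\|\prec\eps^2$ and, by operator convexity of the square, $\E[Z_i^2|\mathcal F_{i-1}]\preceq\E[Y_i^2|\mathcal F_{i-1}]$. The noncommutative Burkholder inequality \cite{JX} states that, for $q\ge2$ and $\|Z\|_{(q)}=(\E\tr|Z|^q)^{1/q}$,
\[
\Big\|\sum_iZ_i\Big\|_{(q)}\le C_q\Big\|\Big(\sum_i\E[Z_i^2|\mathcal F_{i-1}]\Big)^{1/2}\Big\|_{(q)}+C_q\Big(\sum_i\|Z_i\|_{(q)}^q\Big)^{1/q}.
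\]
Taking $q$ large absorbs the factors $(2n\ell)^{1/q}$, and we obtain
\begin{equation}\label{conc}
\|X^*(G_1-\E G_1)X\|\prec\eps .
\end{equation}

\emph{Mean.} By invariance, $\E G_1=\sum_rg_r'\Pi_r$ and $\E G=\sum_rg_r''\Pi_r$. For every $r\le M$, \eqref{loo} and \eqref{ap1} give $|g_r'-g_r''|\prec1/n$. Taking the normalized trace over $\cH_r$ in the identity $I=G+\sum_iG_iU_i^*S_i^{-1}U_i$ yields
\[
1=g_r''+\frac n{N_r}\E\tr\big(S_1^{-1}U_1\Pi_rG_1U_1^*\big).
\]
Replace $S_1$ by $I+U_1(\E G_1)U_1^*$. By \eqref{conc} and \eqref{ap1}, the error is
\[
\frac n{N_r}\,O_\prec\big(\eps\sqrt{L_r}\sqrt{N_rg_r/n}\big)=O_\prec(\eps\sqrt{n\mu_rg_r})=O_\prec(\eps).
\]
The remaining factor $G_1$ is independent of cloud $1$ and can be averaged. This gives $1=g_r'/\Phi_r(g')+O_\prec(\eps)$. By the contraction in Lemma \ref{lem:fp}, $\max_r|g_r'/g_r-1|\prec\eps$. Together with \eqref{conc}, this proves the lemma.
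\end{proof}

Define
\[
d=\hw-\bar f,\qquad d_i=\hw_i-\bar f,\qquad \bar e=\bar S_1^{-1}(b_1-U_1\hw_1),\qquad \eta_r=n\mu_rg_r^2\le C .
\]

\begin{lemma}[Fluctuations]\label{lem:fl}
For deterministic $\phi\in\cH$ with $\|\phi\|_\Sigma\le1$,
\begin{equation}\label{fl1}
\|\E d\|_\Sigma\prec\eps,\qquad \E\langle\phi,\Sigma d\rangle^2\prec\eps^2,\qquad\Var\big(\|Pd\|_\Sigma^2\big)\prec1/n .
\end{equation}
Moreover, $\Theta_P:=\E\|Pd\|_\Sigma^2$ satisfies $\Theta_P\prec\eta_r+\eps^2$ and
\begin{equation}\label{fl2}
\Theta_P=\eta_r\,\E\|PU_1^*\bar e\|^2+O_\prec(\eps\sqrt{\eta_r}+\eps^2).
\end{equation}
\end{lemma}
\begin{proof}
Lemma \ref{lem:res}, \eqref{ap2} and \eqref{fbar} give
\begin{equation}\label{key}
\|e_1-\bar e\|\prec\eps,\qquad n\,\E_1[U_1^*\bar e]=\bar f-n\bar\Sigma d_1 .
\end{equation}
Since $\E\hw=n\E[U_1^*e_1]$, it follows that
\[
\E d=n\bar G\bar\Sigma\,\E[d-d_1]+n\bar G\,\E[U_1^*(e_1-\bar e)].
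\]
By Cauchy--Schwarz, $\|\Sigma^{-1/2}\E[U_1^*e]\|^2\le C\E\|e\|^2$ for any random vector $e$. Hence $\|\E d\|_\Sigma\prec\eps$.

Next, \eqref{ap1} gives $\|\Sigma^{1/2}G_i\Sigma^{1/2}\|\prec1/n$. For any $\psi$ independent of sample $i$ with $\|\psi\|_\Sigma\prec1$, \eqref{loo} and \eqref{hyp} therefore give
\begin{equation}\label{incr}
\langle\psi,\Sigma(d-d_i)\rangle=e_i^\top U_iG_i\Sigma\psi\prec1/n .
\end{equation}
Apply this with $\psi=\phi$ and with $\psi=Pd_i$, and recall that $\|d-d_i\|_\Sigma^2\prec1/n$. Removing one sample thus changes both $\langle\phi,\Sigma d\rangle$ and $\|Pd\|_\Sigma^2$ by $O_\prec(1/n)$. The Efron--Stein inequality proves the rest of \eqref{fl1}.

For \eqref{fl2}, start from $\E\langle Pd,\hw\rangle=n\E[e_1^\top U_1Pd]$. Substitute $d=d_1+G_1U_1^*e_1$ on the right and use \eqref{key}:
\begin{align*}
\E\|Pd\|^2+n\bar\mu_r\E\|Pd_1\|^2
={}&-\langle P\bar f,\E[d-d_1]\rangle+n\E[(e_1-\bar e)^\top U_1Pd_1]\\
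&+n\E[e_1^\top U_1PG_1U_1^*e_1].
\end{align*}
Multiply by $g_r\mu_r\le C/n$. The left side becomes $g_r\Theta_P+(1-g_r)\Theta_P'$, where $\Theta_P'=\E\|Pd_1\|_\Sigma^2$ satisfies $|\sqrt{\Theta_P}-\sqrt{\Theta_P'}|\prec n^{-1/2}$. On the right, the first term is $O_\prec(1/n)$ by \eqref{incr}. The second is $O_\prec(\eps\sqrt{\Theta_P'})$ by Cauchy--Schwarz. By Lemma \ref{lem:res} and \eqref{key}, the third is
\[
\eta_r\E\|PU_1^*\bar e\|^2+O_\prec\big(\eps\eta_r+\eps\,n\mu_rg_r^{3/2}\big),
\]
and $n\mu_rg_r^{3/2}\le C\sqrt{\eta_r}$. Therefore
\[
\Theta_P=\eta_r\E\|PU_1^*\bar e\|^2+O_\prec\big(\eps\sqrt{\Theta_P}+\eps\sqrt{\eta_r}+\eps^2\big).
\]
As $\|\bar e\|\prec1$, this first gives $\Theta_P\prec\eta_r+\eps^2$, and then \eqref{fl2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
Take $P=\Pi_r$, and write $\Theta_r,\Theta_r'$ for $\Theta_P,\Theta_P'$. Decompose
\[
\bar e=\bar S_1^{-1}(b_1-U_1\bar f)-\bar S_1^{-1}U_1d_1 .
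\]
The vector $d_1$ is independent of sample $1$ and $\|\E d_1\|_\Sigma\prec\eps$, so the cross term in $\E\|\Pi_rU_1^*\bar e\|^2$ is $O_\prec(\eps)$. Schur's lemma evaluates the quadratic term:
\[
\E\|\Pi_rU_1^*\bar e\|^2=\wh_rR_r+\sum_{r'}T_{rr'}\Theta_{r'}'+O_\prec(\eps),\qquad
T_{rr'}=\frac{\E\|\Pi_rU_1^*\bar S_1^{-1}U_1\Pi_{r'}\|_F^2}{L_{r'}}\le C .
\]
Here $\eta_rT_{rr}=\Upsilon_r\le1-c$. Inserting this in \eqref{fl2}, solving for $\Theta_r$ and using \eqref{energy}, we get
\begin{equation}\label{degree}
\E\|\Pi_rd\|_2^2=v_r+L_r^{-1}\,O_\prec\Big(\eps\sqrt{\eta_r}+\eps^2+\eta_r\max_{r'\ne r}\eta_{r'}\Big),\qquad v_r\asymp\frac{\eta_rR_r}{L_r}.
\end{equation}
By \eqref{fl1}, the standard deviation of $\|\Pi_rd\|_2^2$ is $O_\prec(n^{-1/2}/L_r)$. Also $\E\langle\Pi_rd,\phi\rangle_2^2\prec\eps^2/L_r$ whenever $\|\phi\|_2\le1$.

It remains to compare these errors with $\cS$. Since $g_r\asymp(1+n\mu_r)^{-1}$,
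\begin{equation}\label{etar}
\eta_r\asymp p^{-|r-\log_p(nL)|}\ \text{ if }p^r\ge L,\qquad \eta_r\asymp1/n\ \text{ if }p^r<L .
\end{equation}
So $\eta_{r_*}\asymp\eta\ge p^{-1/2}$, while $\eta_r\le Cp^{-1/2}$ for $r\ne r_*$. If $r\ge1$ and $p^r<L$, then $\eta_r/L_r\le C/(np)\le Cp^{-1/2}\eta/L$. Hence, for every $r\ge1$,
\begin{equation}\label{etab}
\eta_r/L_r\le C\eta/L,\qquad \eta_r\max_{r'\ne r}\eta_{r'}/L_r\le Cp^{-1/2}\eta/L .
\end{equation}
We claim that
\begin{equation}\label{range}
(\eps^2+n^{-1/2})/L_1\le p^{-c}\cS .
\end{equation}
If $\gamma\ge1$, then $\alpha>\gamma+1$, so $\eps^2+n^{-1/2}\le p^{-c}/L_1$. The same bound holds if $\alpha=1$ and $\gamma<1/2$. If $\gamma<1<\alpha$, then $\dist(\alpha+\gamma,\Z)\le|\alpha+\gamma-2|<\alpha-\gamma$ and $\alpha/2>1/2$. So $\eps^2+n^{-1/2}\le p^{-c}\eta$, and $L_1=L$. This proves \eqref{range}.

By \eqref{etab} and \eqref{range}, all the errors above are $O(p^{-c}\cS)$ for $r\ge1$. Summing over $r\ge1$ and applying Lemma \ref{lem:red}, with $\cS\ge p^{-2}$, proves the first two claims. The constant component satisfies $\E\|\Pi_0\hw\|_2^2\prec\eta_0+\eps^2\le p^{-c}$. Expanding the square in $\mathcal E_{\rm test}$ proves the last claim. \qed

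\subsection{Proofs of Theorems \ref{thm2} and \ref{thm3}}
By \eqref{fbar} and the independence of $y$ and $\Gamma$,
\begin{equation}\label{Rr}
R_r=\E y^2\;\E[m^\top\bQ_rm]+O(L_1^{-1/2}).
\end{equation}
In particular $R_r\le C$, and \eqref{degree} and \eqref{etab} give $v\le C\eta/L$.

\emph{Theorem \ref{thm2}.} Here $\eta\to0$, so $v\to0$ and $\Upsilon_r\le C\eta_r\to0$. Moreover, $g_r\to0$ for $r\le s$ and $g_r\to1$ for $r>s$. Hence $\bar h\to h_{>s}$ uniformly on $[0,1]$. Lemma \ref{lem:few} and \eqref{sig} give
\[
\theta_r\sim\frac{(1-g_r)\rho^r}{1+\omega(1-\rho^{2r})},\qquad 1+\omega\asymp L .
\]
This proves $\|\bar f-f_\omega\|_2=o(1/L)$. The identity in \eqref{pen} follows by minimizing in each degree. If $L\to\infty$, then \eqref{Rr} and Lemma \ref{lem:few} give $\beta_r\to\rho^r/A$ and $v_r\sim\E y^2\,N_r\theta_r^2/n$. By \eqref{etar}, the degrees $s$ and $s+1$ dominate the sum. Substituting $\theta_s\sim\rho^s/(\omega(1-\rho^{2s}))$ and $\theta_{s+1}\sim nh_{s+1}\beta_{s+1}/N_{s+1}$ gives \eqref{vexp}. \qed

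\emph{Theorem \ref{thm3}.} By \eqref{energy} and \eqref{ap2}, $\|\hw-\Pi_0\hw\|_2^2\prec1/L_1$. With Lemma \ref{lem:red} and $\E y=0$, this proves (a), without Assumption \ref{a4}.

Since $n\mu_1\ge c$, we have $1-g_1\ge c$. Lemmas \ref{lem:fp} and \ref{lem:pos} then give $\theta_1\asymp1/L_1$ and $|\theta_r|\le C/L_r$. Lemma \ref{lem:pos}, \eqref{betaR} and \eqref{Rr} give $R_{r_*}\ge c$, so $v\asymp\eta/L$. Consequently,
\[
L_1^2\,v=p^{-\chi+o(1)} .
\]
If $\chi<0$, then $\cS\asymp v$ and $\|\bar f\|_2^2=o(v)$, so Theorem \ref{thm1} gives (c). If $\chi>0$, it gives $\|\hf^\circ-\bar f\|_2=o_P(1/L_1)$. When $\gamma<1$, the inequality $\dist(\alpha+\gamma,\Z)>\gamma$ forces $s=\lfloor\alpha\rfloor$, and (b) follows from Theorem \ref{thm2}. When $\gamma>1$, we have $|\theta_r|/\theta_1\le Cp/L_2\to0$ for $r\ge2$, and (d) follows.

Finally, $\chi<0$ on $(1/2,3/2)$ because a distance to $\Z$ is at most $1/2$. Let $u=\{\alpha\}>0$. For $\gamma\le1/2$, the only integer that can be within $\gamma$ of $u+\gamma$ is $1$. For $3/2\le\gamma\le2$, the only integer that can be within $2-\gamma$ of $u+\gamma$ is $2$. For $\gamma>2$, clearly $\chi>0$. Solving $|u+\gamma-1|<\gamma$ and $|u+\gamma-2|<2-\gamma$ gives \eqref{window}, with equality only at its endpoints. \qed

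\subsection{Proof of Corollary \ref{cor}}
Take $\|\xi\|=1$. Here $f_2^\star=0$, and $f_1^\star$ equals $\sqrt p\,\xi^\top x$ times a factor that converges to $(1-2\vartheta)\sqrt{2/\pi}$. In the two successful cases, a positive multiple of $\hf^\circ$ approaches $f_1^\star$ in $L^2$. Since $\sqrt p\,\xi^\top x$ is asymptotically normal, the signs agree outside a set of vanishing measure.

In case (c), let $\mathsf R$ be the reflection in $\xi^\perp$, and let $P$ project onto the $\mathsf R$-odd functions in $\cH_r$. These are divisible by $\xi^\top x$, so $P$ has rank $O(N_r/p)$. Since $|y|=1$, invariance gives
\[
\E\|PU_1^*\bar e\|^2\le C/p+C\,\E\|\hw_1\|_\Sigma^2\prec1/L_1+\eta+\eps^2\le p^{-c}.
\]
Now \eqref{fl2}, \eqref{etab} and \eqref{range} show that $\psi=\hf^\circ/\|\hf^\circ\|_2$ satisfies $\|\psi-\psi\circ\mathsf R\|_2=o_P(1)$. Also $\psi$ is within $o_P(1)$ of some $F\in\cH$ with $\|F\|_2=1$.

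The Carbery--Wright inequality \cite{CW} states that a Gaussian polynomial of degree at most $M$ and unit second moment lies in $[-b,b]$ with probability at most $C_Mb^{1/M}$. Extend $F$ harmonically to $\R^p$. For $z\sim\mathcal N(0,I_p/p)$ we have $\E(F(z)-F(z/\|z\|))^2=O(1/p)$, so the same bound holds on $\mathbb S$ up to a constant factor and an additive $o(1)$. Hence $\psi$ and $\psi\circ\mathsf R$ have the same sign outside a set of measure $o_P(1)$. As $f^\star$ is $\mathsf R$-odd, $\langle\mathrm{sign}\,\psi,f^\star\rangle_2=o_P(1)$. \qed

\section{Conclusion}\label{sec:con}
We characterized Gaussian noise injection in wide models when both the sample size and the number of copies are polynomial in the dimension. The regularization grows with the effective number of copies $L$. A polynomially large $L$ makes the predictor useless in squared error, and within the window \eqref{window} it also removes the correlation with the teacher. A fixed positive $\lambda$ in \eqref{form} prevents this regime, since it keeps $L\le1/\lambda$. The correlation for $\gamma\ge\max(1,\alpha-1)$ remains open, as does the smallest width for which the three phases occur.

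\section{Appendix: Additional Technical Details}\label{sec:app}
\subsection{Proof of Lemma \ref{lem:cloud}: Geometry of a Cloud}
Write $\Gamma=tt^\top+\Gamma_\perp$, where $\Gamma_\perp=(\tau_j\tau_{j'}u_j^\top u_{j'})\succeq0$. By the Schur product theorem, $h_{>M}[\Gamma]\succeq h_{M+1}\Gamma_\perp^{\circ(M+1)}$. The matrix $\Gamma_\perp^{\circ(M+1)}$ has diagonal entries at least $c$ and off-diagonal entries at most $\delta^{M+1}=o(1/\ell)$ in absolute value. Hence $W\succeq c(1+\ell\lambda)I=c(\ell/L)I$.

Let $T=\diag(t)$. The Schur product theorem also gives $T^i\Gamma^{\circ r}T^i\preceq\Gamma^{\circ(r+i)}\preceq W/h_{r+i}$ for $i>M$. Let $\psi(t)$ be $t^{M+1}$ times the Taylor polynomial of order $M$ of $t^{-M-1}$ at $\rho$. It is a fixed combination of monomials of degree greater than $M$, so $\psi(T)\Gamma^{\circ r}\psi(T)\preceq CW$. Moreover, $\|I-\psi(T)\|\le C\delta^{M+1}$ and $\|\Gamma^{\circ r}\|\le\ell$. Therefore
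\[
\Gamma^{\circ r}\preceq2\psi(T)\Gamma^{\circ r}\psi(T)+C\ell\delta^{2M+2}I\preceq CW .
\]
By \eqref{geg}, $\bQ_r\preceq2\Gamma^{\circ r}\preceq CW$. Since $\bQ_r$ has trace $\ell$ and rank at most $N_r$, we obtain $\tr(W^{-1}\bQ_r)\le C\min(L,N_r)\le CL_r$.

For the lower bound, let $Q_r'$ and $N_r'$ be the analogues of $Q_r$ and $N_r$ in dimension $p-1$. Put $Z=(\tau_j^r\tau_{j'}^rQ_r'(u_j^\top u_{j'}))\succeq0$. By \eqref{geg}, $\Gamma^{\circ r}\succeq\Gamma_\perp^{\circ r}\succeq Z/2$. By Cauchy--Schwarz,
\[
\tr(W^{-1}Z)\ge\frac{(\tr Z)^2}{\tr(WZ)}\ge\frac{c\ell^2}{\tr(WZ)} .
\]
The diagonal entries contribute at most $C\ell^2/L$ to $\tr(WZ)$. For $j\ne j'$, condition on $t$ and put $w=u_j^\top u_{j'}$. Dropping the regularity condition on the $u_j$ changes the expectation by less than any power of $p$. The entry $h_{>M}(t_jt_{j'}+\tau_j\tau_{j'}w)$ is a power series in $w$ with nonnegative coefficients of sum at most $h(1)$. By \eqref{geg}, $0\le\E[w^iQ_r'(w)]\le1/N_r'$ for every $i$. Hence
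\[
\E\tr(WZ)\le C\ell^2(1/L+p^{-r})\le C\ell^2/L_r .
\]
Jensen's inequality gives $\E\tr(W^{-1}\Gamma^{\circ r})\ge cL_r$. In the expansion \eqref{geg} of $\Gamma^{\circ r}$, the degrees below $r$ contribute $O(L_r/p)$ by the upper bound already proved. This completes the proof. \qed

\medskip
By this lemma and \eqref{geg}, the matrix $\bar D=\bar h[\Gamma]+\ell\lambda I\succeq W$ satisfies, for $r\le M$,
\begin{equation}\label{Dbar}
\pm(D-\bar D)\preceq(C/p)W,\qquad\pm(\bQ_r-\Gamma^{\circ r})\preceq(C/p)W .
\end{equation}

\subsection{Proof of Lemma \ref{lem:few}: Few Injections}
Let $\Gamma_0=\rho^2\one\one^\top+(1-\rho^2)I$ and $D_0=\bar A\one\one^\top+\bar BI$. Note that $\bar A\asymp1$, $\bar B\asymp\ell/L$ and $L\delta^2\to0$. Call a matrix $X$ negligible if $\|D_0^{-1/2}XD_0^{-1/2}\|=o_P(1)$.

We have $\|D_0^{-1/2}\one\|\le C$ and $\|D_0^{-1/2}(t-\rho\one)\|\le C\sqrt L\delta$. So $tt^\top-\rho^2\one\one^\top$ is negligible. The standard singular value bounds for Gaussian matrices give
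\[
\|\Gamma_\perp-(1-\rho^2)I\|=O_P\big((\sqrt{\ell/p}+\ell/p)\log p\big)=o_P(\bar B).
\]
Thus $\Gamma-\Gamma_0$ is negligible. For $\phi=\bar h$ or $\phi(t)=t^r$, the matrix $\phi[\Gamma]-\phi[\Gamma_0]-\phi'(\rho^2)(\Gamma-\Gamma_0)$ has entries $O(\delta^2)$, hence norm $O(\ell\delta^2)=o(\bar B)$. By \eqref{Dbar}, both $D-D_0$ and $\bQ_r-\Gamma_0^{\circ r}$ are negligible.

We may therefore evaluate the quantities with $D_0$ in place of $D$. We have $D_0^{-1}\one=\one/(\bar B+\ell\bar A)$ and $Q_r(t_j)=\rho^r+O(\delta)$, which gives the formula for $\beta_r$. With $q=\one^\top\bQ_r\one/\ell=1+(\ell-1)(\rho^{2r}+O(\delta))$,
\[
\tr(D_0^{-1}\bQ_r)=\frac{\ell-q}{\bar B}+\frac q{\bar B+\ell\bar A},\qquad
\one^\top D_0^{-1}\bQ_rD_0^{-1}\one=\frac{\ell q}{(\bar B+\ell\bar A)^2}.
\]
These give the other two formulas. By Lemma \ref{lem:cloud}, each random quantity is bounded by a constant times its claimed equivalent, so the convergence passes to expectations. \qed

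\subsection{Proof of Lemma \ref{lem:pos}: Positivity}
When $L\gg p$, the bump fitted to a cloud must also be flat in the radial direction, and $m$ is no longer close to a multiple of $\one$. We control it using orthogonal polynomials in the degree $r$.

By \eqref{geg} and \eqref{Dbar}, at a cost of $O(1/p)$ we may take $m=\bar D^{-1}\one$ and replace $Q_r(t_j)$ by $t_j^r$. For $r\le M$ we have $(\sum_jm_jt_j^r)^2\le m^\top\Gamma^{\circ r}m\le C$. So it suffices to show that
\begin{equation}\label{goal}
\sum_jm_jt_j^r\ge\frac{\rho^r}{h(1)+C_0}-o_P(1),\qquad r\le r_* .
\end{equation}
We may pass to a subsequence along which $r_*$ is constant and each $g_r$ has a limit $g_r^\infty$. For $r<r_*$ we have $n\mu_r\ge c\sqrt p$, so $g_r^\infty=0$. Define an inner product on polynomials by
\[
(P,P')_\nu=\sum_{r\ge0}\nu_rP(r)P'(r),\qquad \nu_r=g_r^\infty h_r\rho^{2r}.
\]
The measure $\nu$ has all moments and an infinite support contained in $[r_*,\infty)$. Its orthonormal polynomials $\pi_0,\pi_1,\dots$ therefore have all their zeros in $(r_*,\infty)$ \cite[Thm.~3.3.1]{szego}. In particular,
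\begin{equation}\label{zeros}
0<\pi_i(r)/\pi_i(0)\le1\qquad\text{for }0\le r\le r_* .
\end{equation}

\emph{Step 1: from vectors to polynomials.} Let $J=\lfloor\gamma\rfloor$ and $\zeta_j=\log(t_j/\rho)=O(\delta)$. For $b\in\R^\ell$ define
\[
P_b(r)=\sum_{i=0}^J\frac{r^i}{i!}\sum_jb_j\zeta_j^i .
\]
With $\rho_1=(1+\rho)/2$, Taylor's formula for $t_j^r=\rho^re^{r\zeta_j}$ gives, for all $r\ge0$,
\begin{equation}\label{tay}
\Big|\sum_jb_jt_j^r-\rho^rP_b(r)\Big|\le\|b\|_1(Cr\delta)^{J+1}\rho_1^r .
\end{equation}
Let $Z=\bar h[tt^\top]$. Then $0\preceq Z\preceq\bar D$ and $b^\top Zb=\sum_rg_rh_r(\sum_jb_jt_j^r)^2$. Consider vectors with $\|b\|_1\delta^{J+1}\to0$. By \eqref{tay}, $b^\top Zb$ is bounded if and only if the coefficients of $P_b$ are. For two such vectors with bounded polynomials,
\begin{equation}\label{iso}
b^\top Zb'=(P_b,P_{b'})_\nu+o(1).
\end{equation}
This applies to $m$. Indeed, $m^\top\bar Dm=\one^\top m\le C$, so Lemma \ref{lem:cloud} gives $\|m\|_1\le\sqrt\ell\,\|m\|\le C\sqrt L$, and $\sqrt L\,\delta^{J+1}\to0$. Therefore
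\begin{equation}\label{ener}
P_m(0)=\one^\top m\ge m^\top Zm=(P_m,P_m)_\nu+o(1).
\end{equation}
If $J=0$, then $P_m$ is the constant $\one^\top\bar D^{-1}\one\ge\ell^2/(\one^\top\bar D\one)\ge1/(h(1)+\lambda)$, and \eqref{tay} proves \eqref{goal}. Assume from now on that $J\ge1$.

\emph{Step 2: a reproducing property.} We show that every fixed polynomial $q$ of degree less than $J$ satisfies
\begin{equation}\label{rep}
(P_m,q)_\nu=q(0)+o_P(1).
\end{equation}
By the delta method, $\sqrt p\,\zeta_j$ converges in law to a nondegenerate normal variable, and its moments are bounded. Since $\ell\to\infty$, the empirical moment matrix of $(\sqrt p\,\zeta_j)^i$, $i<J$, converges in probability to a positive definite matrix. Hence, with probability tending to one, there is a vector $b$ depending only on $t$ such that
\[
\sum_jb_j\zeta_j^i=q^{(i)}(0)\quad(i<J),\qquad\|b\|^2\le Cp^{J-1}/\ell .
\]
For $i\ge J$ we have $|\sum_jb_j\zeta_j^i|\le Cp^{(J-1)/2}(C\delta)^i$. In particular $P_b=q+o(1)$, and \eqref{iso} applies to $b$.

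We claim that $b^\top(\bar D-Z)b=o_P(1)$. This quantity is nonnegative, so it suffices to bound its mean over independent uniform $u_j$, given $t$. Up to an error smaller than any power of $p$, the mean of an off-diagonal entry of $\bar D-Z$ is $\Psi(\zeta_j,\zeta_{j'})$, where
\[
\Psi(\zeta,\zeta')=\E\big[\big(\bar h(tt'+\tau\tau'w)-\bar h(tt')\big)1\{|w|\le\delta\}\big].
\]
Here $w=u_1^\top u_2$, $t=\rho e^\zeta$, $\tau=(1-t^2)^{1/2}$, and similarly for $t',\tau'$. The function $\Psi$ is analytic and bounded by $C\delta$ on a fixed complex polydisc about the origin. By Cauchy's estimate, its Taylor coefficient of order $(i,i')$ is at most $C^{1+i+i'}\delta$. The bounds on $\sum_jb_j\zeta_j^i$ then give $\sum_{j,j'}b_jb_{j'}\Psi(\zeta_j,\zeta_{j'})=O(\delta)$. The diagonal entries add at most $C(1+\ell\lambda)\|b\|^2\le Cp^{J-1}/L\to0$. This proves the claim.

By Cauchy--Schwarz for the form $\bar D-Z$, and by \eqref{iso},
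\[
q(0)=b^\top\one=b^\top\bar Dm=b^\top Zm+o_P(1)=(q,P_m)_\nu+o_P(1),
\]
which is \eqref{rep}.

\emph{Step 3: signs.} Expand $P_m=\sum_{i\le J}\gamma_i\pi_i$. By \eqref{rep}, $\gamma_i=\pi_i(0)+o_P(1)$ for $i<J$. Substituting in \eqref{ener} gives $\gamma_J\pi_J(0)\ge\gamma_J^2-o_P(1)$. For $r\le r_*$, \eqref{zeros} now shows that every term of
\[
P_m(r)=\sum_{i\le J}\gamma_i\pi_i(0)\,\frac{\pi_i(r)}{\pi_i(0)}
\]
is at least $-o_P(1)$. The term $i=0$ converges to $\pi_0^2=1/\sum_r\nu_r\ge1/h(1)$. Together with \eqref{tay}, this proves \eqref{goal}. \qed

\end{document}
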